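# THE PRICE OF PARAMETER SHARING IN HOMOGENEOUS DEC-POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential trust region methods for cooperative multi-agent reinforcement learning improve monotonically by giving each agent its own policy, while large teams are usually trained with shared ones. We determine how much return is lost by allowing only $m$ distinct policies. We consider all finite-horizon Dec-POMDPs that are invariant under permuting the agents, have returns in $[0,1]$, and have at most $K$ local observation-action trajectories. For a large absolute constant $C$ and $K^C\le m\le 2^{K/C}$, the worst-case loss over all such tasks and all team sizes is $\exp(-\Theta(\ln^2 m/\ln(K/\ln m)))$. Thus $\mathrm{poly}(K)$ policies give inverse-polynomial loss, although exact optimality can require $2^{\lfloor K/2\rfloor}$. The upper bound comes from a merging algorithm that reassigns agents to existing policies without knowing the task. For policies of bounded numerical precision, merging makes sequential updates monotonic under sharing, as long as their gains exceed a chosen tolerance. We also construct a one-step homogeneous task with four actions and $O(n^3)$ observations in which tying any two of the $n$ agents costs a constant.

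## 1 INTRODUCTION

Trust region learning (Schulman et al., 2015) is attractive because each idealized update is guaranteed not to reduce the return. Kuba et al. (2022) carried this guarantee to cooperative multi-agent reinforcement learning (MARL) by updating agents one at a time. Their argument needs a separate policy for each agent, since otherwise one agent's update moves its teammates as well.

Full-Pipeline PPO (Anonymous; see also Feng et al., 2023) asks for monotonic improvement together with *generality*, meaning compatibility with full, partial and no parameter sharing. Its experiments associate full sharing with homogeneous agents and separate parameters with heterogeneous ones. This raises a question that comes before the choice of update rule: **how much sharing can a homogeneous team afford?** An improvement guarantee is of limited use if every shared policy is poor.

However, homogeneity alone gives little. Interchangeable agents may have to divide their work, and the environment may react to the action of a single agent. If each agent has $K$ possible local trajectories, the immediate bound is the number of deterministic policies, which can be exponential in $K$.

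In this paper, we answer the question up to constant factors in the exponent. Let $\mathrm{Price}(m,K)$ be the largest loss in optimal return caused by allowing $m$ distinct policies, over all homogeneous tasks with returns in $[0,1]$ and at most $K$ local trajectories. We prove that

$$\ln\frac1{\mathrm{Price}(m,K)}=\Theta\!\left(\frac{\ln^2m}{\ln(K/\ln m)}\right)\qquad\text{for }K^C\le m\le2^{K/C},\tag{1}$$

where $C$ is an absolute constant. The upper bound needs no convexity, continuity, noise or independence, and it does not depend on the numbers of agents and states. The lower bound already holds with two actions and one step. The algorithm behind the upper bound only reassigns agents to policies already in use, so it can be inserted between policy updates for any architecture with finite-precision action probabilities. Our results are structural: the constants are far too large for benchmark-sized teams, and the algorithm uses exhaustive search.

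## 2 RELATED WORK

Kuba et al. (2022) showed that a single shared policy can be exponentially suboptimal, in a game whose reward distinguishes the agents. Christianos et al. (2021) proposed sharing within groups and studied it empirically. For symmetric teams, Emmons et al. (2022) proved that locally optimal symmetric policies are Nash equilibria, which does not bound their loss. One common policy is optimal under convexity (Sanjari & Yüksel, 2019) and asymptotically optimal in regular mean-field models (Sanjari et al., 2024). For detection among $M$ hypotheses with conditionally i.i.d. sensors, $M(M-1)/2$ rules attain the optimal error exponent (Tsitsiklis, 1988). Lifted Dec-POMDPs (Braun et al., 2021; Karabulut & Braun, 2026) exploit symmetry by counting agents, in the latter case the users of each local policy. We know of no earlier bound for general homogeneous Dec-POMDPs that is both independent of the team size and polynomial in $K$.

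The closest techniques concern sums of independent categorical variables. Daskalakis et al. (2015) approximated such a sum by a discretized Gaussian plus a short sum. Diakonikolas et al. (2016) approximated it within $\varepsilon$ using $k\cdot O(k+\log(k/\varepsilon)/\log\log(k/\varepsilon))^k$ distinct summands, where $k$ is the number of categories. Cheng et al. (2016) showed that few matching moments suffice when the variance is large. We borrow moment matching around a likely outcome from this line of work. Its results do not apply directly, because trajectories in a Dec-POMDP are dependent and the agents do not control their observations.

Three more ideas in the upper bound are borrowed: de Finetti reductions (Christandl et al., 2009; Arnon-Friedman & Renner, 2015), extraction of Bernoulli parts (McDonald, 1979), and the equal-subset-sum exchange of Eisenbrand & Shmonin (2006). The lower bounds use orthogonal arrays (Rao, 1947), matrix rigidity (Valiant, 1977), and a consistency check of the kind used in direct product testing (Goldreich & Safra, 2000).

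## 3 PRELIMINARIES

**Problem formulation.** There are $n$ agents with a finite observation set $\mathcal O$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a horizon $H$. At each step, agent $i$ receives an observation and draws an action from its policy $\pi^i$, using its own history and private randomness. A *team* is a tuple $\boldsymbol\pi=(\pi^1,\dots,\pi^n)$. The set of local trajectories is $\mathcal T=(\mathcal O\times\mathcal A)^H$, and $K$ is an integer with $K\ge|\mathcal T|$.

After the hidden state is integrated out, a task consists of kernels $P_t(\boldsymbol o_t\mid\boldsymbol\tau_{t-1})$ for the joint observation given the joint history, and a conditional expected return $R(\boldsymbol\tau)\in[0,1]$. The task is *homogeneous* if these are invariant under permuting the agents. This covers every Dec-POMDP whose initial distribution, transitions, observations and rewards are unchanged by relabeling the agents.

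**Sequence form.** For a policy $\pi$ and $\beta\in\mathcal T$, let $x_\beta$ be the product of the probabilities that $\pi$ assigns to the actions along $\beta$. With $W=\prod_tP_t$, the expected return is

$$\mathcal J(\boldsymbol\pi)=\sum_{\boldsymbol\tau\in\mathcal T^n}W(\boldsymbol\tau)R(\boldsymbol\tau)\prod_{i=1}^nx^i_{\tau^i}.$$

Both $W$ and $R$ depend only on the *histogram* $h\in\mathbb N^{\mathcal T}$ of $\boldsymbol\tau$. Since agents can draw their randomness in advance, some optimal team is deterministic. A policy has *precision* $D$ if all its action probabilities are multiples of $1/D$. Deterministic policies have precision $1$.

**Parameter sharing.** We call the distinct policies of a team its *heads*. Full sharing without agent identifiers gives one head. Sharing within $m$ groups gives at most $m$, as does a shared network with $m$ output layers or an $m$-valued role input.

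**Definition 1.** *(Price of Sharing) $\mathrm{Price}(m,K)$ is the supremum of*
$$\max_{\boldsymbol\pi}\mathcal J(\boldsymbol\pi)-\max_{\boldsymbol\pi\text{ with at most }m\text{ heads}}\mathcal J(\boldsymbol\pi)$$
*over all $n$ and all homogeneous tasks with $|\mathcal T|\le K$. Heads may be stochastic.*

## 4 THE MERGING ALGORITHM

Subsection 4.1 reduces arbitrary tasks to environments in which agents do not interact. Subsection 4.2 identifies exchanges of policies that have little effect in any homogeneous task. Subsection 4.3 uses these exchanges to remove heads, and Subsection 4.4 combines merging with policy improvement.

### 4.1 Reduction to Independent Environments

An *independent environment* gives each agent, independently, an observation drawn from a common kernel $q(\cdot\mid u)$, where $u$ is that agent's history. Let $z_\beta$ be the product of the observation probabilities along $\beta$. The histogram of a team $X$ then has generating polynomial

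$$\Phi_X=\prod_{x\in X}\Big(\sum_{\beta\in\mathcal T}x_\beta z_\beta y_\beta\Big).$$

We write $\Phi_X(h)$ for the coefficient of $y^h$.

**Lemma 1.** *(Reduction) Let $X,X'$ be teams of $N$ agents. Suppose that, in every independent environment and for every $h$,*
$$|\Phi_X(h)-\Phi_{X'}(h)|\le\eta\,\Phi_X(h)+\delta.$$
*In any homogeneous task with at least $N$ agents, and with any fixed policies for the other agents, replacing $X$ by $X'$ changes $\mathcal J$ by at most $\eta+(N+1)^{2K}\delta$.*

The proof is in Appendix A.1. Only the additive error is amplified. We therefore need a relative error bound that holds even for very unlikely histograms.

### 4.2 Moment-Matched Swaps

For a policy with sequence form $x$, let $\hat x\in\{0,1\}^{\mathcal T}$ be the sequence form of its greedy version, which always takes the most likely action. All ties in this paper are broken in a fixed order.

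**Definition 2.** *(Matching and Covering) Two multisets of policies are $d$-matched if every monomial of degree at most $d$ in the coordinates of $(\hat x,x)$ has the same sum over both. A set of agents $g$-covers a policy $x$ if, for every $(\alpha,\beta)\in\mathcal T^2$, at least $g$ of its agents $i$ satisfy $\hat x^i_\alpha x^i_\beta\ge\hat x_\alpha x_\beta$.*

Matched multisets have equal size. A policy is $g$-covered by $g$ of its own users.

**Lemma 2.** *(Swap) Let $d\ge3$, let $B,B'$ be $d$-matched and of size at most $s$, and let $g\ge(16sK)^{12}$. Suppose that a team contains $B$ and that its remaining agents $g$-cover every policy in $B$ and $B'$. Replacing $B$ by $B'$ changes $\mathcal J$ by at most $g^{-d/4}$ in every homogeneous task.*

The proof is in Appendix A.2. The lemma requires no lower bound on any variance. If a swapped agent can move the histogram in some direction, then $g$ other agents are at least as likely to do so, and their fluctuations hide the swap.

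### 4.3 The Complete Algorithm

Given integers $d\ge20$ and $D\ge1$, put

$$U=\binom{2K+d}{d}\log_2(2D),\qquad s=\lfloor U^2\rfloor.\tag{2}$$

**Algorithm 1** Merging a team of precision $D$ to at most $m$ heads

1. **while** the number $\ell$ of heads exceeds $m$ **do**
2. &emsp;Set $g=\lfloor\ell/(2K^2)\rfloor$.
3. &emsp;For each $(\alpha,\beta)\in\mathcal T^2$, protect the $g$ heads with the largest $\hat x_\alpha x_\beta$.
4. &emsp;Among $s$ unprotected heads, find disjoint nonempty $d$-matched sets $B,B'$.
5. &emsp;Take one user from each head in $B$ and give one to each head in $B'$. Repeat until some head in $B$ has no users.
6. **end while**

**Theorem 1.** *Let $d\ge20$ and $m\ge U^{40}$. For every team $\boldsymbol\pi$ of precision $D$, Algorithm 1 returns a team $\boldsymbol\pi'$ that uses at most $m$ heads, all taken from $\boldsymbol\pi$. In every homogeneous task with the given $n,\mathcal O,\mathcal A,H$,*
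$$|\mathcal J(\boldsymbol\pi')-\mathcal J(\boldsymbol\pi)|\le m^{-d/8}.$$

The proof is in Appendix A.3. The algorithm uses no rewards, transitions or samples, so one merged team serves all tasks.

To reach a tolerance $\varepsilon\in(0,1)$, put $L=K\log_2(2D)$. Then $U\le(2K+1)^d\log_2(2D)\le L^{3d}$. Taking $d=\max\{20,\lceil\sqrt{\ln(1/\varepsilon)/\ln L}\rceil\}$ gives error at most $\varepsilon$ with

$$m=\lceil L^{120d}\rceil=\exp\Big(O\big(\ln L+\sqrt{\ln L\,\ln(1/\varepsilon)}\big)\Big).\tag{3}$$

Two extensions follow directly. Policies with arbitrary real probabilities can be rounded to precision $D$, merged, and restored to one original policy per surviving head. By coupling actions, this adds at most $2nH|\mathcal A|/D$ to the error. If the task is symmetric only within each of $c$ unit types, each type faces a homogeneous task when the others are fixed. Merging type by type gives $cm$ heads and error at most $c\,m^{-d/8}$.

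### 4.4 Monotonic Improvement with Few Heads

An agent can update a private copy of its head without moving its teammates. Each such update may add a head, and merging keeps their number bounded.

**Corollary 1.** *Let $\Pi$ be any class of policies of precision $D$, and choose $d,m$ as in (3). Start from a team in $\Pi^n$ with at most $m$ heads, in a homogeneous task. At iteration $k$, let one agent switch to a policy in $\Pi$ that raises $\mathcal J$ by $G_k\ge2\varepsilon$, and then run Algorithm 1. Then*
$$\mathcal J(\boldsymbol\pi_{k+1})\ge\mathcal J(\boldsymbol\pi_k)+G_k/2.$$
*At most $m+1$ heads exist at any time, and all lie in $\Pi$. After at most $1/\varepsilon$ iterations, no agent can gain $2\varepsilon$ by switching within $\Pi$.*

*Proof.* Merging introduces no new policy and loses at most $\varepsilon\le G_k/2$. Each iteration therefore gains at least $\varepsilon$, and $\mathcal J\in[0,1]$. □

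For example, if $L=n^{o(1)}$ and $\varepsilon=1/\mathrm{poly}(n)$, the process keeps only $n^{o(1)}$ heads.

## 5 HARD TASKS AND THE PRICE OF SHARING

**A task that is hard at high accuracy.** The hidden state is a uniform $\sigma\in\{\pm1\}^k$. Each agent sees an independent uniform index $o^i\in\{1,\dots,k\}$ and chooses $a^i\in\{\pm1\}$. The reward is

$$1-e^{-1}\prod_{i=1}^n\Big(1+\frac{a^i\sigma_{o^i}}n\Big)\in[0,1].\tag{4}$$

This task is homogeneous, with $H=1$ and $|\mathcal T|=2k$.

**Theorem 2.** *Consider task (4).*

*(a) Let $d\ge1$ and $k\ge5d$, and let $n$ be the least power of two with $n\ge(ek/(5d))^{5d}$. Every team with fewer than $\binom kd$ heads is suboptimal by at least $n^{-10d}$.*

*(b) If $k\ge1$ and $n=2^k$, every optimal team has $n$ heads.*

The proof is in Appendix A.4.

**A task that allows no sharing.** The losses in Theorem 2 are small. With four actions, private observations can force a constant loss on even a single pair of tied agents.

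**Theorem 3.** *For every $n\ge2$ there is a one-step homogeneous task with four actions, $384n^3$ observations and optimal return $1$, in which every team with fewer than $n$ heads has return at most $1-1/120$.*

The proof is in Appendix A.5. Polynomial dependence on $K$ is thus unavoidable even when the horizon, the number of actions and a sufficiently small tolerance are all fixed.

**The price of sharing.** Combining the upper and lower bounds gives our main result.

**Theorem 4.** *Let $K\ge2$ and $C=10^4$.*

*(a) If $m<K$, then $\mathrm{Price}(m,K)\ge1/2$.*

*(b) If $K^C\le m\le2^{K/C}$, then (1) holds with absolute implied constants.*

*(c) $\mathrm{Price}(m,K)>0$ if $m<2^{\lfloor K/2\rfloor}$, and $\mathrm{Price}(m,K)=0$ if $m\ge2^K$.*

**Corollary 2.** *Fix $\mathcal O,\mathcal A$ and $\gamma\in(0,1)$. Over infinite-horizon homogeneous Dec-POMDPs with any numbers of agents and states, rewards $r_t\in[0,1]$ and return $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}r_t$, the worst-case loss from using $m$ heads is $m^{-\Theta(1)}$ as $m\to\infty$. The constants depend only on $|\mathcal O|,|\mathcal A|,\gamma$.*

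Both proofs are in Appendix A.6. For $|\mathcal O|\ge2$, keeping every deterministic policy of a truncated horizon would only bound the discounted loss by an inverse power of $\ln m$.

## 6 CONCLUSION

In a homogeneous task with $K$ local trajectories, a team of any size can come within an inverse polynomial of the optimum using $\mathrm{poly}(K)$ policies. Equation (1) gives the order of the exponent at which the loss then falls. For finite-precision policies, merging also lets sequential updates improve monotonically with few heads until their gains reach the tolerance. Two questions remain open: the best power of $K$ at constant accuracy, and whether merging can be done in polynomial time.

## REFERENCES

Anonymous. Holding monotonic improvement and generality for multi-agent proximal policy optimization. Manuscript under double-blind review.

R. Arnon-Friedman and R. Renner. de Finetti reductions for correlations. *Journal of Mathematical Physics*, 56, 2015.

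T. Braun, S. Fischer, F. Lau, and R. Möller. Lifting DecPOMDPs for nanoscale systems: A work in progress. arXiv:2110.09152, 2021.

Y. Cheng, I. Diakonikolas, and A. Stewart. Playing anonymous games using simple strategies. arXiv:1608.07336, 2016.

M. Christandl, R. König, and R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Physical Review Letters*, 102, 2009.

F. Christianos, G. Papoudakis, M. A. Rahman, and S. V. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. In *ICML*, 2021.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

C. Daskalakis, G. Kamath, and C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. In *FOCS*, 2015.

I. Diakonikolas, D. M. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *STOC*, 2016.

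F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34, 2006.

S. Emmons, C. Oesterheld, A. Critch, V. Conitzer, and S. Russell. For learning in symmetric teams, local optima are global Nash equilibria. In *ICML*, 2022.

L. Feng, D. Xing, J. Zhang, and G. Pan. FP3O: Enabling proximal policy optimization in multi-agent cooperation with parameter-sharing versatility. arXiv:2310.05053, 2023.

O. Goldreich and S. Safra. A combinatorial consistency lemma with application to proving the PCP theorem. *SIAM Journal on Computing*, 29, 2000.

N. N. Karabulut and T. Braun. The curious case of exploding DecPOMDPs: Containing the fire through policy counting. arXiv:2608.17749, 2026.

J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. In *ICLR*, 2022.

D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*, 24, 1979.

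C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 9, 1947.

S. Sanjari, N. Saldi, and S. Yüksel. Optimality of symmetric independent policies under decentralized mean-field information sharing for stochastic teams and equivalence with McKean-Vlasov control of a representative agent. arXiv:2404.04957, 2024.

S. Sanjari and S. Yüksel. Optimal policies for convex symmetric stochastic dynamic teams and their mean-field limit. arXiv:1903.11476, 2019.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

J. N. Tsitsiklis. Decentralized detection by a large number of sensors. *Mathematics of Control, Signals and Systems*, 1, 1988.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

## A PROOFS

### A.1 Proof of Lemma 1

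Treat the histories of the other agents as part of the hidden state. Integrating them out preserves invariance under permutations of the $N$ remaining agents, so we may assume $n=N$.

Let $c_X(h)$ be the coefficient of $y^h$ in $\prod_{x\in X}\sum_\beta x_\beta y_\beta$. In the given task, the histogram has law $P_X(h)=W(h)c_X(h)$. In an independent environment, it has law $\Phi_X(h)=z^hc_X(h)$, where $z^h=\prod_\beta z_\beta^{h_\beta}$.

Fix a joint trajectory with histogram $h$. For a local history $u$ of length less than $H$, let $N_u$ agents have that history, and let $N_{uo}$ of them observe $o$ next. Define $q(o\mid u)=N_{uo}/N_u$, with an arbitrary choice when $N_u=0$. For this environment, $z^h>0$.

Permuting agents with equal histories fixes $\boldsymbol\tau_{t-1}$. All resulting rearrangements of $\boldsymbol o_t$ are therefore equally likely, and

$$P_t(\boldsymbol o_t\mid\boldsymbol\tau_{t-1})\le\prod_{|u|=t-1}\binom{N_u}{(N_{uo})_o}^{-1}\le\prod_{|u|=t-1}\Big[(N+1)^{|\mathcal O|-1}\prod_oq(o\mid u)^{N_{uo}}\Big].$$

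The second inequality holds because $(N_{uo})_o$ is a most likely outcome of the multinomial law with parameters $N_u$ and $q(\cdot\mid u)$ (Cover & Thomas, 2006, Section 11.1), and this law has at most $(N+1)^{|\mathcal O|-1}$ outcomes.

There are $(|\mathcal T|-1)/(|\mathcal O||\mathcal A|-1)$ histories $u$ in total. Multiplying over $t$ gives $W(h)\le(N+1)^Kz^h$. Now multiply the hypothesis for this environment by $W(h)/z^h$:

$$|P_X(h)-P_{X'}(h)|\le\eta P_X(h)+(N+1)^K\delta.$$

Sum over the at most $(N+1)^K$ histograms and use $0\le R\le1$. □

### A.2 Proof of Lemma 2

We may assume $|B|=|B'|=s\ge1$. Let $\xi_{\alpha\beta}$ be the maximum of $\hat x_\alpha x_\beta$ over $B\cup B'$. For every pair $(\alpha,\beta)$, select $g$ of the remaining agents with $\hat x^i_\alpha x^i_\beta\ge\xi_{\alpha\beta}$. Let $Q$ be the set of all selected agents. We apply Lemma 1 to $X=B\cup Q$ and $X'=B'\cup Q$, for which $N+1\le K^2g+s+1\le g^2$.

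Fix an independent environment. For Laurent polynomials in $y$, inequalities and $|\cdot|$ are coefficientwise, and $\|\cdot\|$ is the sum of the absolute coefficients. This norm is submultiplicative.

**Step 1: cancel the low orders.** Let $T\subseteq\mathcal T$ consist of the trajectories in which every observation is the most likely one under $q$. For each policy $x$, exactly one $\alpha\in T$ has $\hat x_\alpha=1$. Call it the *anchor* of $x$. It satisfies $x_\alpha z_\alpha\ge(|\mathcal A||\mathcal O|)^{-H}\ge1/K$. Since $\sum_\beta x_\beta z_\beta=1$,

$$\sum_\beta x_\beta z_\beta y_\beta=y_\alpha(1+u_x),\qquad u_x=\sum_\beta x_\beta w_{\alpha\beta},\qquad w_{\alpha\beta}=z_\beta\Big(\frac{y_\beta}{y_\alpha}-1\Big).$$

The power $u_x^r=\sum_{\alpha\in T}\hat x_\alpha(\sum_\beta x_\beta w_{\alpha\beta})^r$ has degree $r+1$ in $(\hat x,x)$. Hence the power sums of the $u_x$ over $B$ and over $B'$ agree for $r<d$. By Newton's identities, so do their elementary symmetric polynomials, which we denote by $e_r$ and $e'_r$. Matching in degree one shows that the product $Y$ of the anchor variables is also the same for both. Thus

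$$\Phi_X=Y\Phi_Q\sum_{r=0}^se_r,\qquad\Phi_X-\Phi_{X'}=Y\Phi_Q\sum_{r=d}^s(e_r-e'_r).\tag{5}$$

If $d>s$, the difference vanishes. Assume from now on that $d\le s$.

**Step 2: extract binomial noise from $Q$.** Let $E=\{(\alpha,\beta):\alpha\in T,\ \beta\ne\alpha,\ \xi_{\alpha\beta}>0\}$, and put $v_{\alpha\beta}=\frac12\xi_{\alpha\beta}w_{\alpha\beta}$. The polynomial $y_\alpha(1+v_{\alpha\beta})$ is a probability law on $\{\alpha,\beta\}$. Call it the $(\alpha,\beta)$-*coin*.

Take an agent in $Q$ with policy $x$ and anchor $\alpha$. From its law, subtract $K^{-2}$ times the $(\alpha,\beta)$-coin for each $(\alpha,\beta)\in E$ with $x_\beta\ge\xi_{\alpha\beta}$. The coefficient of $y_\alpha$ falls by at most $1/K$, and that of $y_\beta$ by at most $x_\beta z_\beta$, so the remainder is nonnegative. The agent's law is therefore a mixture that selects each of these coins with probability $K^{-2}$.

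Each coin in $E$ is available to at least $g$ independent agents. Put $M=\lfloor g/(2sK^2)\rfloor$. By Chernoff's bound, every coin is selected at least $sM$ times, except with probability at most $\delta_0=K^2e^{-g/(8K^2)}$. Conditioning on the selections gives

$$Y\Phi_Q=\Gamma^s\nu+\nu_0,\qquad\Gamma=\prod_{(\alpha,\beta)\in E}(1+v_{\alpha\beta})^M,\tag{6}$$

where $\Gamma,\nu,\nu_0\ge0$, $\|\Gamma\|=1$, $\|\nu\|\le1$ and $\|\nu_0\|\le\delta_0$.

**Step 3: bound one factor.** Put $\theta=g^{-1/3}$, so that $\theta\le1/8$ and $\theta M\ge2$. Write $v_{\alpha\beta}=p(t-1)$, with $t=y_\beta/y_\alpha$ and $p\le1/2$. Let $b(j)$ be the probabilities of $\mathrm{Binomial}(M,p)$. The coefficient of $t^j$ in $v_{\alpha\beta}(1+v_{\alpha\beta})^M$ is $p(b(j-1)-b(j))$. For $0\le j\le M$, this equals

$$b(j)\,\frac{j-p(M+1)}{M+1-j}.$$

When $|j-pM|\le\theta M$, its absolute value is at most $4\theta\,b(j)$. By Hoeffding's inequality, the other coefficients have total absolute value at most $2e^{-\theta^2M/2}$.

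For $x\in B\cup B'$, the polynomial $u_x$ is a combination of at most $K$ of the $v_{\alpha\beta}$, with coefficients $2x_\beta/\xi_{\alpha\beta}\in[0,2]$. Consequently,

$$u_x\Gamma=f_x+f'_x,\qquad|f_x|\le\kappa\Gamma,\qquad\|f'_x\|\le\delta_1,\tag{7}$$

where $\kappa=8K\theta$ and $\delta_1=4Ke^{-\theta^2M/2}$.

**Step 4: combine the estimates.** The assumption on $g$ gives $\rho:=s\kappa\le\frac12g^{-1/4}$. Since $M\ge g/(4sK^2)$ and $g^{1/12}\ge(\ln g)/12$, both $\theta^2M/2$ and $g/(8K^2)$ are at least

$$\frac{g^{1/3}}{8sK^2}\ge\frac{(16sK)^3\ln g}{96sK^2}\ge40sK\ln g.$$

Hence $\delta:=5s\delta_1+2\delta_0\le g^{1-40sK}$.

Expand $\Gamma^se_r$, attaching one copy of $\Gamma$ to each factor $u_x$, and apply (7). The terms containing no $f'_x$ are together bounded in absolute value by $(\rho^r/r!)\Gamma^s$. The norms of all other terms, summed over $r$, total at most

$$(1+\kappa+\delta_1)^s-(1+\kappa)^s\le2s\delta_1.$$

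The same holds for $e'_r$. Also, $\sum_re_r$ and $\sum_re'_r$ are nonnegative and have norm one. With $G=\Gamma^s\nu$, Equations (5) and (6) now give

$$|\Phi_X(h)-\Phi_{X'}(h)|\le2\rho^dG(h)+4s\delta_1+2\delta_0,\qquad\Phi_X(h)\ge\tfrac12G(h)-2s\delta_1.$$

Therefore $|\Phi_X(h)-\Phi_{X'}(h)|\le4\rho^d\Phi_X(h)+\delta$ in every independent environment. By Lemma 1 and $3\le d\le s$, the return changes by at most

$$4\rho^d+g^{4K+1-40sK}\le\tfrac12g^{-d/4}+\tfrac12g^{-d/4}.\qquad\square$$

### A.3 Proof of Theorem 1

Let $\Delta=\binom{2K+d}d$, which bounds the number of monomials in Definition 2. For $K\ge2$ and $d\ge20$, we have $U\ge\Delta\ge\max\{2Kd,4K^2\}$. Also $H\le K$.

Consider a pass with $\ell>m$ heads. Then

$$g\ge\ell/U\ge\ell^{39/40}\ge U^{39}\ge(16sK)^{12},$$

because $16sK\le U^3$. At most $\ell/2$ heads are protected, so at least $s$ are not. The users of the protected heads $g$-cover every unprotected head.

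*Line 4 succeeds.* Over any subset of the $s$ chosen heads, each monomial sums to a multiple of $D^{-Hd}$ in $[0,s]$. The base-two logarithm of the number of possible moment vectors is therefore at most

$$\Delta\log_2(2sD^{Hd})\le U(1+2\log_2U)+U^2/2<s,$$

where we used $U\ge80$. Two distinct subsets thus have equal moments. Removing their intersection gives $B$ and $B'$. They have equal size, so both are nonempty.

*Line 5 costs little.* Suppose it makes $\mu$ swaps. During the $j$-th swap, the agents that are not moving include at least $\mu-j$ users of each head in $B$, at least $j-1$ users of each head in $B'$, and all users of protected heads. Lemma 2 therefore applies with covering number $\max\{g,\min(j-1,\mu-j)\}$. However large $\mu$ is, the total change in return is at most

$$2\sum_{j\ge0}\max\{g,j\}^{-d/4}\le4g^{1-d/4}\le\ell^{-1-d/8}.$$

The last inequality uses $\frac{39}{40}(\frac d4-1)\ge1+\frac d8+\frac25$ for $d\ge20$, and $\ell^{2/5}\ge4$.

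Each pass reduces $\ell$, and its choices do not depend on the task. The total change is at most $\sum_{\ell>m}\ell^{-1-d/8}\le m^{-d/8}$. □

### A.4 Proof of Theorem 2

**Deterministic teams.** A deterministic policy is a table $f\in\{\pm1\}^k$. Put $t=1/(nk)$ and $\varphi(w)=\ln(1+tw)$. For tables $f_1,\dots,f_n$,

$$\mathcal J=1-e^{-1}\mathbb E_\sigma e^{Z(\sigma)},\qquad Z(\sigma)=\sum_i\varphi(\langle f_i,\sigma\rangle).$$

The mean of $Z$ does not depend on the tables, and $|Z|\le2$. Put $\mathcal J_0=1-e^{\mathbb EZ-1}$. Taylor's theorem at $\mathbb EZ$ gives

$$\tfrac1{41}\operatorname{Var}Z\le\mathcal J_0-\mathcal J\le2\operatorname{Var}Z.\tag{8}$$

For $S\subseteq\{1,\dots,k\}$, let $\chi_S(f)=\prod_{o\in S}f(o)$, let $m_S=\sum_i\chi_S(f_i)\in\mathbb Z$, and let $c_S=\mathbb E[\chi_S(\sigma)\varphi(\sum_o\sigma_o)]$. By Parseval's identity,

$$\operatorname{Var}Z=\sum_{S\ne\varnothing}c_S^2m_S^2.\tag{9}$$

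For a uniform sign $\sigma_o$, we have $\mathbb E[\sigma_o\varphi(w+\sigma_o)]=\frac12\int_{-1}^1\varphi'(w+u)\,du$. Iterating shows that, for $|S|=r\ge1$, the coefficient $c_S$ is an average over points of $[-k,k]$ of

$$\varphi^{(r)}(w)=(-1)^{r-1}(r-1)!\,t^r(1+tw)^{-r}.$$

Hence $|c_S|\ge(t/2)^r$. The Taylor polynomial of $\varphi$ of degree $r\ge1$ has error at most $n^{-r-1}$ on $[-k,k]$, so also $\sum_{|S|>r}c_S^2\le n^{-2r-2}$.

**Part (a).** Here $n\ge\max\{2k,e^5\}$. Call the tables *$r$-balanced* if $m_S=0$ whenever $1\le|S|\le r$.

Since $n>\sum_{j<5d}\binom{k-1}j$, we can greedily choose $b_1,\dots,b_k\in\mathbb F_2^{\log_2n}$ such that any $5d$ are linearly independent. Index the agents by $i\in\mathbb F_2^{\log_2n}$ and set $f_i(o)=(-1)^{\langle i,b_o\rangle}$. These tables are $5d$-balanced. By (8), (9) and $|m_S|\le n$, their return is at least $\mathcal J_0-2n^{-10d}$.

Tables that are not $2d$-balanced have $\operatorname{Var}Z\ge(2nk)^{-4d}\ge n^{-8d}$. If the tables are $2d$-balanced, the vectors $(\chi_S(f_i))_i$ with $|S|=d$ are pairwise orthogonal, so at least $\binom kd$ tables are distinct. This is Rao's argument.

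Now consider a possibly stochastic team with fewer than $\binom kd$ heads. Let each agent independently draw its whole table in advance. We claim that the draw fails to be $2d$-balanced with probability at least $1/8$.

Choose a most likely table for each head, and let $p_i$ be the probability that agent $i$ draws a different one. If $\sum_ip_i<1/4$, all agents draw the chosen tables with probability at least $3/4$, and the claim follows.

Otherwise, suppose for a contradiction that $\Pr(\sum_if_i=0)>7/8$. By independence, every partial sum of the $f_i$ then has an atom of probability greater than $7/8$. In particular, each $p_i<1/8$, so some set $I$ has $p=\sum_{i\in I}p_i\in[1/4,3/8]$. The sum over $I$ equals the sum of the chosen tables with probability at least $5/8$. It differs from that sum whenever exactly one agent in $I$ deviates, which has probability at least $p(1-p)\ge3/16$. Thus it has no atom above $13/16$, a contradiction. Balanced tables sum to zero, so the claim holds.

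Every draw has return at most $\mathcal J_0$ by (8). The team is therefore suboptimal by at least $n^{-8d}/328-2n^{-10d}\ge n^{-10d}$.

**Part (b).** Every $c_S$ with $S\ne\varnothing$ is nonzero. By (8) and (9), a draw attains the upper bound $\mathcal J_0$ exactly when all these $m_S$ vanish. For $n=2^k$, this means that each table is used once. Two agents with the same head draw the same table with positive probability, so their team is not optimal. □

### A.5 Proof of Theorem 3

**A rigid matrix.** Draw $8n$ independent uniform *columns* $w\in\mathbb F_2^n$, and encode $v\in\mathbb F_2^n$ as $c(v)=(\langle v,w\rangle)_w$. By Hoeffding's inequality, a fixed nonzero $v$ has a codeword of relative weight below $1/4$ with probability at most $e^{-n}$. We can therefore fix columns for which the codewords of distinct vectors have relative distance at least $1/4$.

Let $V\subseteq\mathbb F_2^{8n}$ be a subspace of dimension at most $n-2$. Each point of $V$ is at distance less than $1/8$ from at most one codeword, so at most a quarter of the codewords are that close to $V$. Draw $48n^2$ independent uniform *rows* $v$. The probability that at least half of their codewords are that close to $V$ is at most $e^{-6n^2}$. There are at most $2^{8n^2}<e^{6n^2}$ such subspaces.

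We can thus fix the rows so that the matrix $(\langle v,w\rangle)_{v,w}$ differs from every matrix of $\mathbb F_2$-rank at most $n-2$ in at least $1/16$ of its entries. Repeated rows or columns count as separate indices.

**The task.** An observation is a row and a column. An action is a pair of bits $(b_i,b'_i)$. The environment draws a uniform row $v$, a uniform column $w$, and one of three equally likely hidden tests. The reward is $1$ if the test is passed and $0$ otherwise. The sums in the tests are over $\mathbb F_2$.

1. Each agent sees $v$ and its own independent uniform column. The test is $\sum_ib_i=\sum_iv_i$.
2. Each agent sees $w$ and its own independent uniform row. The test is $\sum_ib'_i=\sum_iw_i$.
3. Every agent sees $(v,w)$. The test is $\sum_ib_ib'_i=\langle v,w\rangle$.

The task is homogeneous. The return is $1$ if agent $i$ reports the $i$-th coordinates of the row and column that it sees.

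**The cost of sharing.** Suppose that two agents have the same head, and let $F_1,F_2,F_3$ be the failure probabilities of the tests. Given row $v$ and a uniform column, let $f_i(v)$ be the more likely value of $b_i$. Let $p_i(v)\le1/2$ be the probability of the other value, and put $p(v)=\sum_ip_i(v)$.

In test 1 the bits are independent given $v$. The conditional failure probability is therefore at least

$$\frac{1-\prod_i(1-2p_i(v))}2\ge\frac{1-e^{-2p(v)}}2\ge\frac25\min\{1,p(v)\}.$$

In test 3, each agent's column is still uniform given $v$. By a union bound, the probability that some $b_i$ differs from $f_i(v)$ is at most $\mathbb E_v\min\{1,p(v)\}\le\frac52F_1$. Define $f'_i(w)$ symmetrically. Some $b'_i$ differs from it with probability at most $\frac52F_2$.

The matrix $\sum_if_i(v)f'_i(w)$ has $\mathbb F_2$-rank at most $n-2$, since the terms of the two tied agents cancel. Hence

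$$\tfrac1{16}\le F_3+\tfrac52(F_1+F_2),$$

and the overall failure probability $(F_1+F_2+F_3)/3$ is at least $1/120$. □

### A.6 Proofs of Theorem 4 and Corollary 2

**Theorem 4(a).** Take one step, one observation, and $n=K$ agents with $K$ actions. Give reward $1$ exactly when all actions differ. The optimum is $1$. Suppose that two agents share a distribution $p$. Given the other actions, these two must fill two specified vacancies $a\ne a'$. They do so with probability $2p(a)p(a')\le1/2$.

**Theorem 4(c).** The first statement follows from Theorem 2(b) with $k=\lfloor K/2\rfloor$, since the set of teams with at most $m$ heads is compact. For the second, an optimal deterministic team has at most $2^K$ distinct sequence forms, and one head for each suffices.

**Theorem 4(b).** Put $\lambda=\ln m$, $\Lambda=\ln(K/\lambda)$ and $d_*=\lambda/\Lambda$. The range of $m$ gives $\Lambda\ge9$ and $d_*\ge10^4$. Note that $K/d_*=\Lambda e^\Lambda$. We must show that $\ln(1/\mathrm{Price}(m,K))=\Theta(\lambda d_*)$.

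For the upper bound on the price, take $D=1$ and $d=\lfloor d_*/500\rfloor\in[20,K]$. Since $t\ln(9K/t)$ increases on $(0,K]$,

$$\ln U\le d\ln\frac{9K}d\le\frac{d_*}{500}\ln(4500\Lambda e^\Lambda)\le\frac{3\lambda}{500}<\frac\lambda{40}.$$

Applying Theorem 1 to an optimal deterministic team gives $\mathrm{Price}(m,K)\le e^{-\lambda d/8}$.

For the lower bound, take $k=\lfloor K/2\rfloor\ge K/3$ and $d=\lceil d_*\rceil\le2d_*$. Then $k/d\ge\Lambda e^\Lambda/6>e^\Lambda$. Thus $k\ge5d$ and $\binom kd\ge(k/d)^d>m$. The team size in Theorem 2(a) satisfies

$$\ln n\le1+10d_*\ln(K/d_*)\le21\lambda.$$

Therefore $\mathrm{Price}(m,K)\ge n^{-10d}\ge e^{-420\lambda d_*}$. □

**Corollary 2.** For large $m$, truncate at $H=\lfloor\ln m/(2400\ln(|\mathcal O||\mathcal A|))\rfloor$. With $K=(|\mathcal O||\mathcal A|)^H$, $d=20$ and $D=1$, we have $U^{40}\le K^{2400}\le m$. Merge an optimal deterministic team for the truncated task, and extend each head arbitrarily beyond step $H$. The loss is at most $\gamma^H+m^{-5/2}=m^{-\Omega(1)}$.

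Conversely, take $H=\lceil\log_{|\mathcal A|}(m+1)\rceil$, $n=|\mathcal A|^H$ agents, and a constant observation. Give reward $1$ at step $H$ if all action sequences differ, and no other reward. By the argument for Theorem 4(a), a team with at most $m$ heads loses at least $\frac12(1-\gamma)\gamma^{H-1}=m^{-O(1)}$. □
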